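\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=27mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mcu}{\mathcal{U}}
\newcommand{\mcv}{\mathcal{V}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\ve}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\lam}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

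\begin{center}
\textbf{\Large Robust relative error estimation of spectra\\[1mm] with unrestricted dynamic range}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When lagged responses serve as predictors, one outlier enters many equations of a multiplicative regression model, and outliers too small to be seen in the series can swamp the weak parts of its spectrum. We determine how accurately the spectrum can be recovered, in relative error, after an adversary replaces a fraction $\del$ of $n$ observations. For ARMA models of order $p\le n/(\log n)^2$ on the logarithmic scale, with unknown sub-Gaussian noise, we construct an estimator whose integrated relative error is $O(\sqrt{p/n}+\del\log(1/\del))$. Nothing is assumed about the coefficients or the initial values, so unit roots, seasonal roots and explosive roots are all covered. The rate is minimax optimal once $p$ exceeds a constant multiple of $\del^{-2}$. In contrast with independent data, the logarithm cannot be removed even for Gaussian noise: outliers at a fraction $\del$ of the times can conceal a fraction of order $\del\log(1/\del)$ of the frequencies. Over all purely nondeterministic Gaussian processes, the minimax bias is of order $\del\log(1/\del)$ for bounded relative error criteria and is infinite for unbounded ones.
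\end{abstract}
\noindent{\bf Key Words}: minimax bias; relative error estimation; robust estimation; spectral density

\section{Introduction}

For positive responses such as prices and electricity consumption, accuracy is naturally measured by relative error, which does not depend on the unit of measurement. Estimators built on this idea include those of \citep{CGLY,CLWY}. They are sensitive to responses near zero or infinity. Hirose and Masuda \citep{HM} robustified them through the $\gamma$-likelihood of \citep{FE}, and proved that the resulting estimating equation redescends in the response.

In the application of \citep{HM}, however, the predictors are past values of the response. Every outlying response is then an outlying predictor as well. With $p$ lags, an outlier ratio of $1/(p+1)$ can leave no equation intact, so discarding bad equations cannot be the remedy. A second difficulty is that trends and seasonality make the spectral density vary over many orders of magnitude. Kleiner, Martin and Thomson \citep{KMT} observed that, when this dynamic range is large, outliers far smaller than the series itself can mask the low-power part of the spectrum. Clipping the observations does nothing about them.

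Both difficulties have a long history. Robust prewhitening \citep{KMT}, influence functionals \citep{MY} and bounded propagation of residuals \citep{MPY} address them, but do not give error bounds uniform in the order and the coefficients. Bhatia et al.\ \citep{BJKK} obtained finite-sample bounds for Gaussian autoregression with outlier positions independent of the data. They require $\del\lesssim1/(p\log n)$, with a constant that deteriorates with the dynamic range. Recent papers study the removal of the patches through which outliers propagate \citep{YS} and adversarial corruption of a first-order vector autoregression \citep{RT}. For regression with independent Gaussian rows and corrupted entries, no estimator improves on the trivial error once $\del\gtrsim p^{-1/2}$ \citep{DDKLP}. One may therefore ask whether any estimator tolerates a fixed outlier ratio at every order and every dynamic range.

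This paper shows that one does, and finds the optimal error. For the spectral density $f$ of the logarithm of the response, we obtain
\begin{equation}
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat f-f|}{\hat f+f}\,d\om\ \le\ C\left(\sqrt{\frac pn}+\del\log\frac e\del\right)
\label{eq:intro}
\end{equation}
with high probability, uniformly over all ARMA models of order $p$ and all replacements of $\del n$ observations. The constant depends only on a tail bound for the noise. The estimator uses neither $\del$ nor the noise distribution.

We also prove that \eqref{eq:intro} is sharp. For independent Gaussian vectors, the covariance can be estimated with bias of order $\del$ \citep{CGR,MZ}, and a factor $\log(1/\del)$ is usually the price of not knowing the noise distribution. Here it is necessary even when the noise is known to be Gaussian. Each outlier gives the adversary one real number, and the choice of its position gives about $\log(1/\del)$ further nats. A large dynamic range allows all of this freedom to be spent on the weak frequencies.

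Several ingredients are borrowed. The estimator follows the minimum distance principle \citep{DL}, in the form of a search for a nearby well-behaved sample \citep{SCV}, and compares two spectra on the set where one exceeds the other, as in \citep{Yat}. Couplings with few disagreeing coordinates give the lower bounds for entrywise corruption in \citep{LPRT,DDKLP}. We build ours by Marton's method of bounding Hamming transport by relative entropy \citep{Mar}, summed along an entropy-decreasing path as in \citep{OV}. The count of nats above is the one behind sparse superposition codes \citep{JB}. To our knowledge, neither \eqref{eq:intro} nor its converse has appeared before.

Section \ref{sec:model} describes the model and the criteria, and Section \ref{sec:est} defines the estimator. Section \ref{sec:theory} states the theorems, and Section \ref{sec:disc} discusses what remains open. The proofs are in Appendices \ref{app:upper}--\ref{app:minimax}.

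\section{Relative error estimation with lagged responses}\label{sec:model}

Let $y_1,\dots,y_n$ be positive responses and let $\bm{x}_t\in\R^p$ be known, nonrandom predictors. We consider the multiplicative model
\begin{equation}
\prod_{j=0}^p y_{t-j}^{\,a_j}=\exp(\bm{x}_t^T\bm\beta)\prod_{j=0}^p\ve_{t-j}^{\,b_j},\qquad(t=p+1,\dots,n),
\label{eq:model}
\end{equation}
with positive errors $\ve_t$. The polynomials $A(z)=\sum_ja_jz^j$ and $B(z)=\sum_jb_jz^j$ are real and not identically zero, and are otherwise arbitrary. So are the initial values. The integer $p$ is only an upper bound on the two orders and on the number of predictors. The case $A=B=1$ is the regression model of \citep{HM}.

We treat $\bm\beta$ as a nuisance parameter and estimate
\[
f(\om)=\frac{|B(e^{i\om})|^2}{|A(e^{i\om})|^2}.
\]
In the stationary case this is the spectral density of $\log y_t$ with respect to $d\om/(2\pi)$. Otherwise it is the usual pseudo-spectrum. Below, integrals and measures of sets of frequencies refer to $d\om/(2\pi)$ on $[-\pi,\pi]$.

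A general relative error (GRE) criterion \citep{CLWY} is a function $g(a,b)\ge0$ of the two relative errors. Applied at each frequency, it gives
\[
D_g(\hat f,f)=\int g\left(\frac{|\hat f-f|}{\hat f},\frac{|\hat f-f|}{f}\right)=\int\rho(\hat f/f),\qquad \rho(r):=g(|1-1/r|,|1-r|).
\]
Our basic choice is $g(a,b)=ab/(a+b)$, the quotient of the product criterion of \citep{CLWY} and the sum criterion of \citep{CGLY}. It yields
\[
D(\hat f,f)=\int\frac{|\hat f-f|}{\hat f+f}.
\]
For $0<s\le1$, the ratio $\hat f/f$ lies between $(1+s)^{-1}$ and $1+s$ outside a set of frequencies of measure at most $3D(\hat f,f)/s$, however small $f$ may be.

\begin{remark}
A redescending equation does not protect against outliers in the lags. Take $m_t=\exp(\beta_0+\sum_{j=1}^p\beta_j\log y_{t-j})$, with the parameter in a bounded set containing zero, and take the product criterion $\rho(r)=r+r^{-1}-2$. Up to a constant, the objective function of \citep{HM} is
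\[
-\frac1\gamma\log\sum_{t>p}y_t^{-\gamma}e^{-\gamma\rho(y_t/m_t)}+\frac1{1+\gamma}\log\sum_{t>p}m_t^{-\gamma}.
\]
Let $n\ge3p+2$, set $y_{p+1}=e^M$ and $y_{2p+2}=e^{-M}$, and let $M\to\infty$. The first sum is bounded above uniformly in the parameter. The second is at least a constant times $\exp(\gamma M\max_{j\ge1}|\beta_j|)$. Since the objective stays bounded at zero, every minimizer has $\max_{j\ge1}|\beta_j|=O(1/M)$. Thus two outliers force a flat fitted spectrum, for every $\gamma>0$.
\end{remark}

\section{Robust estimation via typical noise vectors}\label{sec:est}

We look for a small set of observations whose replacement allows the series to be explained by \eqref{eq:model} with plausible noise. The main task is to say what ``plausible'' means.

Write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|_0$ for the number of nonzero entries. Let $\Omega=\{2\pi j/n:0\le j<n\}$, viewed on the circle. A function $m$ on $\Omega$ is identified with the circulant operator that multiplies $(e^{-i\om t})_{t\le n}$ by $m(\om)$. A polynomial $A$ is identified with $A(e^{i\om})$, so that $(A\bw)_t=\sum_ja_jw_{t-j}$ with indices modulo $n$. These operators commute. For $I\subset\Omega$, let $\Pi_I$ be the orthogonal projection given by the indicator $1_I$.

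Let $\mcl\subset\R^n$ be spanned by the first $p$ coordinate vectors and the columns of $(\bm{x}_1,\dots,\bm{x}_n)^T$, so that $\dim\mcl\le2p$. With $\bw=(\log y_t)_{t\le n}$, the model \eqref{eq:model} becomes
\begin{equation}
A\bw-B(\log\ve_t)_{t\le n}\in\mcl .
\label{eq:circ}
\end{equation}
This identity is exact and does not use stationarity.

Let $\mci$ consist of the intersections of $\Omega$ with unions of at most $8p$ arcs. For $S\subset\{1,\dots,n\}$, let $\R^S$ be the space of vectors supported on $S$, and let $\mcv(S)$ be the family of real subspaces
\begin{equation}
V=\frac{1_J}{W}\left(AA'\,\R^S+A'\mcl+A\mcl\right).
\label{eq:V}
\end{equation}
Here $J=-J$ ranges over $\mci$, the real polynomials $A,A'$ have degree at most $p$, and the real polynomial $W$ has degree at most $2p$ and does not vanish on $J$. A prime never denotes a derivative. The orthogonal projection onto $V$ is $P_V$, extended linearly to complex vectors.

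Put $\kappa(\del)=\del\log(e/\del)$ and $\kappa(0)=0$. This function is increasing and concave on $[0,1]$. Let $\mcu$ be the set of $\bu\in\R^n$ such that
\begin{align}
\big|\,|\Pi_I\bu|^2-|I|\,\big|&\le C_1\sqrt{np},\label{eq:U1}\\
|P_V\Pi_I\bu|^2&\le C_1\{n\kappa(|S|/n)+p\log n\}\label{eq:U2}
\end{align}
for all $I\in\mci$, all $S$ and all $V\in\mcv(S)$. The constant $C_1$ is fixed in Lemma \ref{lem:typical}. The first condition asks for a flat periodogram. The second says that filtered outliers cannot account for much of the energy of $\bu$, whichever filters are used.

Let $\tilde\bw$ be the vector of logarithms of the observed responses. A \emph{fit} is a tuple $(A',B',\bw',\bu',\be')$ of two nonzero real polynomials of degree at most $p$ and three vectors in $\R^n$ with
\[
\bu'\in\mcu,\qquad A'\bw'-B'(\bu'+\be')\in\mcl .
\]
The vector $\be'$ allows for misspecification. The cost of the fit is
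\begin{equation}
\kappa\left(\|\bw'-\tilde\bw\|_0/n\right)+|\be'|/\sqrt n .
\label{eq:cost}
\end{equation}
We take any fit whose cost is within $1/n$ of the infimum, and set
\begin{equation}
\hat f(\om)=|B'(e^{i\om})|^2/|A'(e^{i\om})|^2.
\label{eq:est}
\end{equation}
All sets involved are semialgebraic, so the choice can be made measurably. If the predictors include an intercept, the set of admissible estimates does not depend on the unit of $y_t$.

\section{Theoretical properties}\label{sec:theory}

\subsection{Technical assumptions}

\begin{Assumption}[Noise structure]\label{A:noise}
We have $\log\ve_t=u_t+e_t$, where the $u_t$ are independent, $E(u_t)=0$, $E(u_t^2)=1$, and $E\exp(u_t^2/K^2)\le2$ for a given $K$. The vector $\be=(e_t)_{t\le n}$ is arbitrary and may depend on $\bu=(u_t)_{t\le n}$.
\end{Assumption}

\begin{Assumption}[Contamination]\label{A:cont}
We have $\|\tilde\bw-\bw\|_0\le\del n$, where $0\le\del\le1$. The positions and values of the outliers may depend on the whole series and on additional randomness.
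\end{Assumption}

A correctly specified model has $\be=\bm0$. Unit variance is a normalization, since a scale factor can be moved into $B$. For the noise distributions of \citep{HM}, including those of least product and least squared-sum relative error estimation, $\log\ve_t$ is symmetric with doubly exponential tails. They all satisfy Assumption \ref{A:noise} after this normalization, as does log-normal noise.

\subsection{Upper bound}

\begin{Theorem}\label{thm:upper}
Let $n\ge3$ and $1\le p\le n/(\log n)^2$. Under Assumptions \ref{A:noise} and \ref{A:cont}, with probability at least $1-e^{-4p}$, the estimator \eqref{eq:est} satisfies
\[
D(\hat f,f)\le C\left(\sqrt{\frac pn}+\del\log\frac e\del+\frac{|\be|}{\sqrt n}\right),
\]
where $C$ depends only on $K$. The event in question is $\{\bu\in\mcu\}$. On it, the bound holds simultaneously for all coefficients, initial values, vectors $\be$ and contaminations.
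\end{Theorem}

The proof is in Appendix \ref{app:upper}. It uses no bound on the size of the outliers. After two competing explanations of the data are whitened by a common filter, their difference lies in one of the subspaces \eqref{eq:V}. Only the dimension and the number of these subspaces matter, and neither depends on the dynamic range.

\subsection{Indistinguishable spectra}

The converse rests on the following construction, proved in Appendix \ref{app:pair}.

\begin{Theorem}\label{thm:pair}
There are universal constants $c,C>0$ with the following property. Let $0<\del\le1/4$ and $\tau\ge1$, and let $k$ be an integer with $2\le k\le\del^{-1/2}$. There exist two centered stationary Gaussian moving average processes of order at most $Ck\del^{-1}\{\tau+\log(1/\del)\}$, with spectral densities $f'\ge f\ge1$, such that
\begin{enumerate}
\item $f'>e^{2\tau}f$ on a set of frequencies of measure at least $c\del\{1+(\log k)/\tau\}$;
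\item for every $n$, samples $\bw,\bw'$ of length $n$ from the two processes can be coupled so that $E\|\bw-\bw'\|_0\le\del n/10$.
\end{enumerate}
\end{Theorem}

The processes do not depend on $n$, and the second statement says that their Ornstein $\bar d$-distance is at most $\del/10$. For $\tau=1$, the dynamic range in the construction is only polynomial in $1/\del$.

\subsection{Minimax rate and minimax bias}

\begin{Theorem}\label{thm:rate}
There are universal constants $c,C>0$ such that the following holds for $1\le p<n$ and $0<\del\le1/4$. For every estimator $\hat f$, there exist a stationary Gaussian moving average process $\log y_t$ of order at most $p$ and a contamination satisfying Assumption \ref{A:cont} for which, with probability at least $1/4$,
\[
D(\hat f,f)\ge
\begin{cases}
c\left\{\sqrt{p/n}+\del\log(e/\del)\right\}&\text{if }p\ge C\del^{-2},\\[1mm]
c\left(\sqrt{p/n}+\del\right)&\text{otherwise.}
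\end{cases}
\]
\end{Theorem}

Hence the minimax rate is $\sqrt{p/n}+\del\log(e/\del)$ for $C\del^{-2}\le p\le n/(\log n)^2$.

We next drop the finite order. Call $g$ \emph{regular} if $g(a,b)=g(b,a)$ and the function $s\mapsto\rho(e^s)$ on $[0,\infty)$ is nondecreasing, not identically zero, and $O(s)$ as $s\to0$. Consider all centered stationary Gaussian processes $\log y_t$ that are purely nondeterministic, that is, have a spectral density with $\int\log f>-\infty$. The \emph{minimax bias} $b_g(\del)$ is the infimum of those $b$ for which some sequence of estimators satisfies $P\{D_g(\hat f,f)>b\}\to0$ for every such process and every contamination obeying Assumption \ref{A:cont}. No uniformity in the process is required.

\begin{Theorem}\label{thm:bias}
\begin{enumerate}
\item Let $\log y_t=\mu+\sum_{j\ge0}\psi_ju_{t-j}$, where the $u_t$ are i.i.d.\ as in Assumption \ref{A:noise} and $\Psi(z)=\sum_j\psi_jz^j$ is an outer function in the Hardy space $H^2$. Let $f=|\Psi|^2$, and compute \eqref{eq:est} with an intercept and $p=\lfloor\sqrt n\rfloor$. Under Assumption \ref{A:cont},
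\[
\limsup_{n\to\infty}D(\hat f,f)\le C\del\log(e/\del)\quad\text{a.s.},
\]
where $C$ depends only on $K$.
\item Let $g$ be regular and $0<\del\le1/4$. If $\rho$ is bounded, then
\[
c_g\,\del\log(1/\del)\le b_g(\del)\le C_g\,\del\log(1/\del)
\]
for positive constants depending only on $g$. If $\rho$ is unbounded, then $b_g(\del)=\infty$.
\end{enumerate}
\end{Theorem}

Theorems \ref{thm:rate} and \ref{thm:bias} are proved in Appendix \ref{app:minimax}. The first part of Theorem \ref{thm:bias} covers long memory and spectral zeros. Table \ref{tab} illustrates the second part. Its last criterion is the bounded transform of the product criterion that arises in the $\gamma$-likelihood.

\begin{table}[t]
\caption{Minimax bias of some GRE criteria over all purely nondeterministic Gaussian processes.}\label{tab}
\centering
\begin{tabular}{cc}
\hline
$g(a,b)$ & Order of $b_g(\del)$\\
\hline
$a+b$,\quad $\max\{a,b\}$,\quad $ab$,\quad $a^2+b^2$ & $\infty$\\
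$ab/(a+b)$,\quad $\min\{ab,1\}$,\quad $1-e^{-\gamma ab}$ & $\del\log(1/\del)$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The one-step prediction variance of $\log y_t$ is $\exp(\int\log f)$. For the two processes of Theorem \ref{thm:pair}, these variances differ by a factor of at least $e^{2c\del\tau}$, and $\tau$ is arbitrary. Thus, when the order is unrestricted, the best attainable prediction error cannot be estimated within any fixed factor, although the spectrum can be estimated at most frequencies.
\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that neither the number of lags nor the dynamic range limits the outlier ratio at which a spectrum can be estimated in integrated relative error. The price of dropping all conditions on the spectrum is a bias of order $\del\log(1/\del)$, and the criterion must be bounded.

Three questions remain. First, the estimator \eqref{eq:est} shows what is statistically possible, but we do not know a polynomial-time algorithm with the same guarantee. Second, Theorem \ref{thm:pair} gives a logarithmic factor already when $p$ is of order $\del^{-1-a}$ for a fixed $a>0$, but for smaller orders our bounds can differ by $\log(1/\del)$. Third, the lower bounds use log-normal errors. This proves optimality under Assumption \ref{A:noise}, but does not settle whether the logarithm is needed for each particular non-Gaussian noise distribution.

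\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

In this appendix, $C$ and the constants implied by $\lesssim$ depend only on $K$. We use two known results.
\begin{itemize}
\item The Hanson--Wright inequality \citep{RV} implies that, for a real symmetric matrix $Q$ with eigenvalues in $[0,1]$ and for $s>0$,
\begin{equation}
P\left\{|\bu^TQ\bu-\tr Q|>C\big(\sqrt{s\tr Q}+s\big)\right\}\le2e^{-s}.
\label{eq:HW}
\end{equation}
Taking real parts extends this to Hermitian $Q$.
\item A family of $m$ real polynomials of degree at most $d$ in $v\le m$ variables has at most $(8edm/v)^v$ sign vectors in $\{-,0,+\}^m$ \citep{War,PR}.
\end{itemize}

\subsection{Counting the subspaces}

The projection $P_V$ is not continuous in the coefficients of the polynomials, so we discretize the projections themselves.

\begin{lemma}\label{lem:cover}
For each $S$, there is a subfamily of $\mcv(S)$ with at most $n^{Cp}$ members whose projections approximate every $P_V$, $V\in\mcv(S)$, within $n^{-3}$ in operator norm.
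\end{lemma}

\begin{proof}
Since $|\mci|\le n^{Cp}$, we may fix $J$. Let $\theta\in\R^{4p+3}$ collect the coefficients of $A,A',W$. Multiplying \eqref{eq:V} by the nonzero real number $\prod_{\om\in J}W(e^{i\om})$ clears the denominators. Hence $V$ is the range of a real matrix $G(\theta)$ whose entries are polynomials of degree at most $n+1$ in $\theta$.

Put $H=GG^T$ and write $\det(zI-H)=\sum_{j=0}^nc_jz^{n-j}$. Fix $r$ and consider the parameters for which $H$ has rank $r$. For these, $c_r\ne0$, and $q(z)=\sum_{j=0}^rc_jz^{r-j}$ vanishes at the nonzero eigenvalues of $H$. Therefore
\[
P_V=I-q(H)/c_r .
\]
Each entry of $P_V$ thus has the form $Q_{il}(\theta)/c_r(\theta)$, with numerator and denominator of degree at most $4n^2$.

The polynomials $c_r$ and $Q_{il}-jn^{-4}c_r$, for $i,l\le n$ and integers $|j|\le n^4$, have at most $n^{Cp}$ sign vectors. Entries of a projection lie in $[-1,1]$. So two parameters of rank $r$ with the same sign vector give projections that differ by at most $n^{-4}$ in each entry, and by at most $n^{-3}$ in norm. We keep one parameter for each $J$, each $r$ and each sign vector that occurs.
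\end{proof}

\subsection{The noise is typical}

\begin{lemma}\label{lem:typical}
If $C_1$ is large enough in terms of $K$, then $P(\bu\in\mcu)\ge1-e^{-4p}$.
\end{lemma}

\begin{proof}
We begin with \eqref{eq:U1}. Identify $\Omega$ with $\{0,\dots,n-1\}$, so that each $I\in\mci$ is a union of at most $9p$ intervals. Choose $L$ with $2^L\le n/p<2^{L+1}$. For $0\le l\le L$, let $I_l$ be the union of the dyadic blocks of length $2^{L-l}$ contained in $I$, and let $I_{-1}=\emptyset$. Then $I$ is the disjoint union of the sets $I_l\setminus I_{l-1}$.

The $l$th of these sets consists of at most $18p$ blocks out of at most $2^{l+1}p$. It has at most $18n2^{-l}$ elements and can be chosen in at most $e^{Cp(l+1)}$ ways. Apply \eqref{eq:HW} to all these sets, with $s$ a large multiple of $p(l+1)$. Since $|\Pi_I\bu|^2$ is additive in $I$, with probability at least $1-e^{-4p}/2$ we have, for all $I\in\mci$,
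\[
\big|\,|\Pi_I\bu|^2-|I|\,\big|\lesssim\sum_{l=0}^L\left\{\sqrt{np(l+1)2^{-l}}+p(l+1)\right\}\lesssim\sqrt{np}+p(L+1)^2\lesssim\sqrt{np}.
\]
In particular, $|\bu|^2\lesssim n$ on this event.

For \eqref{eq:U2}, let $\Lambda_k=n\kappa(k/n)+p\log n$. There are at most $e^{C\Lambda_k}$ triples $(S,V,I)$ with $|S|=k$, $I\in\mci$ and $V$ in the subfamily of Lemma \ref{lem:cover}. For each, $\Pi_IP_V\Pi_I$ has eigenvalues in $[0,1]$ and trace at most $k+4p\lesssim\Lambda_k$. Apply \eqref{eq:HW} with $s$ a large multiple of $\Lambda_k$, and sum over the triples and over $0\le k\le n$. With probability at least $1-e^{-4p}/2$, all triples satisfy $|P_V\Pi_I\bu|^2\lesssim\Lambda_k$. Passing to a general $V\in\mcv(S)$ changes $|P_V\Pi_I\bu|$ by at most $n^{-3}|\bu|\lesssim1$.
\end{proof}

\subsection{Comparison of two fits}

Suppose that $\bu\in\mcu$. By \eqref{eq:circ}, the true tuple $(A,B,\bw,\bu,\be)$ is a fit. Let $(A',B',\bw',\bu',\be')$ be the selected fit, let $S$ be the support of $\bw-\bw'$, and put $\eta=(|\be|+|\be'|)/\sqrt n$. Comparing the costs \eqref{eq:cost}, and using monotonicity and subadditivity of $\kappa$, we get
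\begin{equation}
\kappa(|S|/n)+\eta\le2\kappa(\del)+2|\be|/\sqrt n+1/n .
\label{eq:costs}
\end{equation}
Because $D\le1$, we may assume that $\eta\le1$.

Put $T=A'B$ and $T'=AB'$, so that $f/\hat f=|T|^2/|T'|^2$ at all but finitely many frequencies. By the Fej\'er--Riesz theorem, some real polynomial $W$ of degree at most $2p$ satisfies $|W|^2=|T|^2+|T'|^2$ on the circle. Define
\[
J=\{\om\in\Omega:|T|^2>|T'|^2\},\qquad M=\frac{1_JT}{W},\qquad M'=\frac{1_JT'}{W}.
\]
A real trigonometric polynomial of degree at most $2p$ is positive on a union of at most $4p$ arcs. Hence $J=-J\in\mci$. Also $W\neq0$ on $J$, and $|M|,|M'|\le1$.

The defining relations of the two fits give
\[
T(\bu+\be)-T'(\bu'+\be')\in AA'(\bw-\bw')+A'\mcl+A\mcl .
\]
Applying $1_J/W$, we see that $M\bu-M'\bu'$ is within $\eta\sqrt n$ of the subspace $V$ in \eqref{eq:V}. The component of $M\bu$ orthogonal to $V$ therefore has norm at most $|M'\bu'|+\eta\sqrt n$. Since $|\bu'|\lesssim\sqrt n$ by \eqref{eq:U1},
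\begin{equation}
|M\bu|^2-|M'\bu'|^2\le|P_VM\bu|^2+Cn\eta .
\label{eq:key}
\end{equation}

For $s>0$, consider the subsets of $\Omega$ on which one of
\[
|M|^2,\quad|M'|^2,\quad\pm\mathop{\rm Re}M,\quad\pm\mathop{\rm Im}M
\]
exceeds $s$. Multiplication by $|W|^2$ shows that each is the intersection of $J$ with the positivity set of a trigonometric polynomial of degree at most $2p$. So each belongs to $\mci$. Writing a function with values in $[0,1]$ as the integral of the indicators of its level sets, we obtain from \eqref{eq:U1} and \eqref{eq:U2} that
\begin{gather*}
\Big|\,|M\bu|^2-\sum_{\om\in\Omega}|M(\om)|^2\Big|\le C_1\sqrt{np},\qquad
\Big|\,|M'\bu'|^2-\sum_{\om\in\Omega}|M'(\om)|^2\Big|\le C_1\sqrt{np},\\
|P_VM\bu|^2\le16\max_{I\in\mci}|P_V\Pi_I\bu|^2\lesssim n\kappa(|S|/n)+p\log n .
\end{gather*}
Let $\varphi=(|T|^2-|T'|^2)_+/|W|^2$ on the circle, with $\varphi=0$ where $W=0$. As $p\log n\le\sqrt{np}$, substitution into \eqref{eq:key} gives
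\[
\frac1n\sum_{\om\in\Omega}\varphi(\om)\lesssim\sqrt{\frac pn}+\kappa(|S|/n)+\eta .
\]
Each level set of $\varphi$ is a union of at most $4p$ arcs. The left side thus differs by at most $4p/n$ from $\int\varphi=\int(f-\hat f)_+/(f+\hat f)$.

The argument used only that both tuples are fits. Interchanging them bounds $\int(\hat f-f)_+/(f+\hat f)$ in the same way. Together with \eqref{eq:costs} and Lemma \ref{lem:typical}, this proves the theorem. \qed

\section{Proof of Theorem \ref{thm:pair}}\label{app:pair}

Here all implied constants are universal. We first show that, given sufficiently incoherent directions in $\R^d$, the variance of a Gaussian vector can be changed by a constant factor with far fewer than $d$ moves along them. We then realize these directions as the effects of single outliers on a set of weak frequencies.

\subsection{Changing a Gaussian variance with few moves}

Let $d\ge2$, and let $\bv_1,\dots,\bv_N$ be unit vectors in $\R^d$ with
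\begin{equation}
\frac1N\sum_{i=1}^N\bv_i\bv_i^T=\frac1dI .
\label{eq:frame}
\end{equation}
For $0<\eta\le1$ and distributions $\mu,\nu$ on $\R^d$, define
\[
\mcw_\eta(\mu,\nu)=\inf E\left(\|\bc\|_0+\eta\|\bc\|_1\right).
\]
The infimum is over random triples $(\bxi,\bxi',\bc)$ with $\bxi\sim\mu$, $\bxi'\sim\nu$ and $\bxi'-\bxi=\sum_ic_i\bv_i$. Gluing couplings shows that $\mcw_\eta$ obeys the triangle inequality.

Write $\Phi_d$ for the standard normal distribution on $\R^d$, and $\KL(\mu)$ for the relative entropy of $\mu$ with respect to the standard normal distribution of the same dimension. We need three known results.
\begin{itemize}
\item Suppose that orthogonal projections $P_i$ and weights $\alpha_i>0$ satisfy $\sum_i\alpha_iP_i=I$. Then the marginals $\mu_i$ of $\mu$ on their ranges satisfy $\sum_i\alpha_i\KL(\mu_i)\le\KL(\mu)$. This is the entropy form of the geometric Brascamp--Lieb inequality \citep{Bar,CC}.
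\item The weighted Pinsker inequality \citep{BV} gives
\begin{equation}
\int(1+|\bm x|)\,d|\mu-\Phi_d|\le C_d\sqrt{\KL(\mu)},
\label{eq:pinsker}
\end{equation}
where $C_d$ depends only on $d$.
\item Under \eqref{eq:frame}, there are weights $s_i\ge0$, at most $4d$ of them nonzero, such that $\Sigma=\sum_is_i\bv_i\bv_i^T$ has all its eigenvalues in $[1,9]$ \citep{BSS}.
\end{itemize}

\begin{lemma}\label{lem:transport}
Under \eqref{eq:frame}, $\mcw_1(\mu,\Phi_d)\lesssim\sqrt{d\,\KL(\mu)}$.
\end{lemma}

\begin{proof}
We may assume that $\KL(\mu)<\infty$. Let $\mu^i$ be obtained from $\mu$ by replacing the component along $\bv_i$ with an independent standard normal variable. Then $\KL(\mu^i)$ is the relative entropy of the marginal of $\mu$ on $\bv_i^\perp$. The projections $I-\bv_i\bv_i^T$ have average $(1-1/d)I$. By the Brascamp--Lieb inequality, some $i$ satisfies $\KL(\mu^i)\le(1-1/d)\KL(\mu)$.

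Conditionally on the component in $\bv_i^\perp$, couple the old and new components along $\bv_i$ maximally. If $\nu$ is the conditional distribution of the old component, the conditional cost is at most $\int(1+|x|)\,d|\nu-\Phi_1|$. The chain rule gives $E\,\KL(\nu)=\KL(\mu)-\KL(\mu^i)$. Hence \eqref{eq:pinsker} in dimension one and Jensen's inequality yield
\[
\mcw_1(\mu,\mu^i)\lesssim\sqrt{\KL(\mu)-\KL(\mu^i)}.
\]

Iterating, we get distributions $\mu_0=\mu,\mu_1,\dots$ whose relative entropies $H_l$ satisfy $H_l-H_{l+1}\ge H_l/d$. We stop if some $H_l$ is zero. The total cost is at most a constant times
\[
\sum_l\sqrt{H_l-H_{l+1}}\le\sqrt d\sum_l\frac{H_l-H_{l+1}}{\sqrt{H_l}}\le2\sqrt{dH_0}.
\]
Finally, $\mcw_1(\mu_l,\Phi_d)\to0$. To see this, couple $\mu_l$ and $\Phi_d$ maximally, expand the difference in a fixed basis chosen among the $\bv_i$, and apply \eqref{eq:pinsker} with $H_l\to0$.
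\end{proof}

\begin{lemma}\label{lem:inflate}
Assume \eqref{eq:frame}, $2\le k\le d$, and
\begin{equation}
\frac1{N^2}\sum_{i,j}(\bv_i^T\bv_j)^4\lesssim\frac1{kd}.
\label{eq:fourth}
\end{equation}
Then, for $R\ge e$ and $\eta=(Rk)^{-1/2}$,
\[
\mcw_\eta\big(N_d(\bm0,I),N_d(\bm0,RI)\big)\lesssim d\min\left(1,\frac{\log R}{\log k}\right).
\]
\end{lemma}

\begin{proof}
For the bound $d$, take any coupling, put $\bm\Delta=\bxi'-\bxi$, and let $c_i=s_i\bv_i^T\Sigma^{-1}\bm\Delta$. Then $\sum_ic_i\bv_i=\bm\Delta$ and $\|\bc\|_0\le4d$. Since $\sum_is_i\le9d$, the Cauchy--Schwarz inequality gives $\|\bc\|_1\le3\sqrt d\,|\bm\Delta|$. As $E|\bm\Delta|\le2\sqrt{Rd}$, the expected cost is at most $10d$.

For the other bound, we add one outlier at a time and then restore normality. Set
\[
\ell=\left\lceil\frac{2d\log R}{\log k}\right\rceil,\qquad\alpha=1-R^{-1/\ell},\qquad s=\alpha d .
\]
Then $s\le\frac12\log k$ and $\alpha\le\frac12$. Let $\bm m=\pm\sqrt s\,\bv_i$, with the sign and the index chosen uniformly. Let $\mu$ be the distribution of $\bm m$ plus an independent $N_d(\bm0,(1-\alpha)I)$ vector. Clearly
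\begin{equation}
\mcw_{1/\sqrt k}\big(N_d(\bm0,(1-\alpha)I),\mu\big)\le2 .
\label{eq:onemove}
\end{equation}

Let $\bm m'=\pm\sqrt s\,\bv_j$ be an independent copy of $\bm m$. Put $\bar s=s/(1-\alpha^2)$ and $Z=\bv_i^T\bv_j$. Gaussian integration gives
\begin{align*}
\int\left(\frac{d\mu}{d\Phi_d}\right)^2d\Phi_d
&=(1-\alpha^2)^{-d/2}\,E\exp\left\{\frac{2\bm m^T\bm m'-\alpha(|\bm m|^2+|\bm m'|^2)}{2(1-\alpha^2)}\right\}\\
&=(1-\alpha^2)^{-d/2}e^{-\alpha\bar s}E\cosh(\bar sZ).
\end{align*}
The logarithm of this integral bounds $\KL(\mu)$ from above. We have $|Z|\le1$, $\bar s\le\log k$, and $E(Z^2)=1/d$ by \eqref{eq:frame}. Thus $E\cosh(\bar sZ)\le1+\bar s^2/(2d)+kE(Z^4)$. Using $-\log(1-\alpha^2)\le\alpha^2/(1-\alpha^2)$, we find that the terms of order $d\alpha^2$ cancel:
\begin{align*}
\KL(\mu)&\le\frac{d\alpha^2}{2(1-\alpha^2)}-\frac{d\alpha^2}{1-\alpha^2}+\frac{d\alpha^2}{2(1-\alpha^2)^2}+kE(Z^4)\\
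&=\frac{d\alpha^4}{2(1-\alpha^2)^2}+kE(Z^4)\ \lesssim\ \frac1d .
\end{align*}
The last step uses $d\alpha^4=s^4/d^3$, $s^2\le k\le d$ and \eqref{eq:fourth}. By Lemma \ref{lem:transport} and \eqref{eq:onemove},
\[
\mcw_{1/\sqrt k}\big(N_d(\bm0,(1-\alpha)I),\Phi_d\big)\lesssim1 .
\]
After rescaling, the passage from variance $(1-\alpha)\sigma^2$ to variance $\sigma^2$ has bounded $\mcw_\eta$ cost whenever $\sigma^2\le R$. Exactly $\ell\lesssim d\log R/\log k$ such passages lead from variance $1$ to variance $R$.
\end{proof}

\subsection{The two spectra}

For an integer $\lam\ge2$, the Fej\'er kernel
\[
F(\om)=\left\{\frac{\sin(\lam\om/2)}{\lam\sin(\om/2)}\right\}^2
\]
is a nonnegative trigonometric polynomial of degree $\lam-1$ and mean $1/\lam$. It satisfies
\begin{equation}
\sum_{l=0}^{\lam-1}F\left(\om-\frac{2\pi l}\lam\right)=1,\qquad F\ge0.4\ \text{ on }\left[-\frac\pi\lam,\frac\pi\lam\right],\qquad F\ge0.9\ \text{ on }\left[-\frac1\lam,\frac1\lam\right].
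\label{eq:fejer}
\end{equation}

Let $c_0\le1/50$ be a small universal constant, to be fixed below, and set
\[
R=e^{2\tau+1},\qquad m=c_0\del\left(1+\frac{\log k}{\tau}\right),\qquad\lam=\lceil k/m\rceil .
\]
Since $k\le\del^{-1/2}$, we have $km\le c_0\kappa(\sqrt\del)\le c_0$, and hence $\lam\ge50k^2$. Choose a Sidon set of integers $1\le\sigma_1<\dots<\sigma_k\le8k^2$, that is, one in which $\sigma_a+\sigma_b$ determines the unordered pair $\{a,b\}$ \citep{ET}.

Put $\theta_j=6\pi\sigma_j/\lam$. The closed arcs of radius $\pi/\lam$ around the $\theta_j$ are disjoint and lie in $(0,\pi)$. Let $\Gamma$ be the union of these arcs and their reflections. Let $\Gamma_0\subset\Gamma$ consist of the points within $1/\lam$ of some $\pm\theta_j$. Define
\[
Q(\om)=5\Big[1-\sum_{j=1}^k\{F(\om-\theta_j)+F(\om+\theta_j)\}\Big].
\]
By \eqref{eq:fejer}, $0\le Q\le5$ everywhere and $Q\le1/2$ on $\Gamma_0$. Outside $\Gamma$, the nearest point of the form $2\pi l/\lam$ is none of the $\pm\theta_j$, so $Q\ge2$ there.

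For an integer $r\ge1$ to be chosen, let
\[
f=1+Q^{2r},\qquad f'=R+Q^{2r}.
\]
These are positive even trigonometric polynomials, and hence spectral densities of moving averages of order at most $2r\lam$. On $\Gamma_0$ we have $f'/f\ge R/2>e^{2\tau}$. The measure of $\Gamma_0$ is $2k/(\pi\lam)\ge m/\pi$. This proves the first statement of the theorem.

\subsection{The coupling}

We work with circulant operators of size $N>n+2r\lam$. Let $J$ be the set of frequencies $2\pi l/N$ lying in $\Gamma$, and put $d=|J|$. Each arc contains between $N/(2\lam)$ and $2N/\lam$ of these frequencies. Thus $d\ge2k$, and $d$ is of order $Nk/\lam$, that is, of order $Nm$.

Let $\bv_i$ be $\sqrt{N/d}$ times the $i$th column of $\Pi_J$. These are unit vectors satisfying \eqref{eq:frame} in the real range of $\Pi_J$. With $J_+=J\cap(0,\pi)$, we have
\[
\bv_j^T\bv_l=\frac2d\mathop{\rm Re}\sum_{\om\in J_+}e^{i\om(j-l)}.
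\]
So the left side of \eqref{eq:fourth} is at most $16d^{-4}$ times the number of solutions of $\om_1+\om_2=\om_3+\om_4$ in $J_+$. In any solution, the corresponding sums of arc centers differ by at most $4\pi/\lam$, and must therefore be equal. The Sidon property leaves at most $2k^2$ choices of the four arcs, and each choice gives at most $(2N/\lam)^3$ solutions. This proves \eqref{eq:fourth}.

Apply Lemma \ref{lem:inflate} in the range of $\Pi_J$, and add independent Gaussian components in its orthogonal complement. We obtain $\bxi\sim N_N(\bm0,I)$, $\bxi'\sim N_N(\bm0,RI)$ and $\bz=\sqrt{N/d}\,\bc$ such that $\Pi_J(\bxi'-\bxi-\bz)=\bm0$ and
\[
E\left(\|\bc\|_0+\frac{\|\bc\|_1}{\sqrt{Rk}}\right)\lesssim\frac{d}{1+(\log k)/\tau}\lesssim c_0\del N .
\]
Fix $c_0$ so that this expectation is at most $\del N/20$. Then $E\|\bz\|_0\le\del N/20$, and the remainder $\bm\zeta=\bxi'-\bxi-\bz$ satisfies $E\|\bm\zeta\|_1\lesssim N\sqrt{\lam R}$.

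The remainder has no component at the weak frequencies, and we now absorb it into the strong ones. Let $\chi=\max(Q,2)^{-r}$ and $\bm h=\chi\bm\zeta$. Since $Q^r\chi=1$ outside $\Gamma$ and $\Pi_J\bm\zeta=\bm0$, we have $Q^r\bm h=\bm\zeta$.

The function $\chi$ is bounded by $2^{-r}$. By Bernstein's inequality for $Q$, its Lipschitz constant is at most $5r\lam2^{-r}$. By the Cauchy--Schwarz inequality and Parseval's identity, the absolute sum of its Fourier coefficients is $O(r\lam2^{-r})$. The circulant kernel of $\chi$ is the periodization of these coefficients, so
\[
E\|\bm h\|_1\lesssim r\lam^{3/2}\sqrt R\,2^{-r}N .
\]

Conditionally on $(\bxi,\bxi',\bz)$, draw independent pairs $(u_i,u_i')$ with standard normal marginals and $P(u_i-u_i'\ne h_i)\le|h_i|$. This is possible by maximal coupling. Each of $\bu$ and $\bu'$ is standard normal and independent of $(\bxi,\bxi',\bz)$. Hence
\[
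\bw=\bxi+Q^r\bu,\qquad\bw'=\bxi'+Q^r\bu'
\]
are centered Gaussian vectors with circulant covariance operators $f$ and $f'$. Their difference is
\[
\bw'-\bw=\bz+Q^r(\bm h+\bu'-\bu).
\]
Each column of $Q^r$ has at most $2r\lam+1$ nonzero entries. Therefore
\[
E\|\bw'-\bw\|_0\le\frac{\del N}{20}+Cr^2\lam^{5/2}\sqrt R\,2^{-r}N .
\]
As $\lam\lesssim k/\del\le\del^{-3/2}$, some $r\lesssim\tau+\log(1/\del)$, independent of $n$ and $N$, makes the right side at most $\del N/10$. The order $2r\lam$ then obeys the stated bound.

By averaging, some window of $n$ cyclically consecutive coordinates has at most $\del n/10$ expected disagreements. Since $N>n+2r\lam$, the restrictions of $\bw$ and $\bw'$ to this window have exactly the covariances of the two stationary processes. \qed

\section{Proofs of Theorems \ref{thm:rate} and \ref{thm:bias}}\label{app:minimax}

\subsection{A two-point argument}

Suppose that samples $\bw,\bw'$ with spectral densities $f,f'$ are coupled with $E\|\bw-\bw'\|_0\le\del n/10$. The event $\|\bw-\bw'\|_0\le\del n$ has probability at least $0.9$. When the truth is $f$, let the adversary report $\bw'$ on this event and $\bw$ otherwise. When the truth is $f'$, let it report $\bw'$. On the event, every estimator returns the same $\hat f$ in both cases.

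For the pair in Theorem \ref{thm:pair}, at each frequency where $f'>e^{2\tau}f$, one of $|\log(\hat f/f)|$ and $|\log(\hat f/f')|$ exceeds $\tau$. Consequently, for one of the two choices $f_*\in\{f,f'\}$ of the truth, with probability at least $0.45$,
\begin{equation}
|\log(\hat f/f_*)|>\tau\quad\text{on a set of measure at least }\frac{c\del}2\left(1+\frac{\log k}\tau\right).
\label{eq:twopoint}
\end{equation}

\subsection{Minimax rate}

It suffices to obtain each term of Theorem \ref{thm:rate} separately. Take $\tau=1$ and $k=\lfloor\del^{-1/2}\rfloor$. The order in Theorem \ref{thm:pair} is then $O(\del^{-2})$, and \eqref{eq:twopoint} gives $D(\hat f,f_*)\gtrsim\kappa(\del)$.

For the term $\del$, take Gaussian white noises with variances $1$ and $1+c\del$. For small $c$, they can be coupled so that each coordinate disagrees with probability at most $\del/10$. Their distance $D$ is of order $\del$. Moreover, $D$ obeys the triangle inequality, because its integrand is $\tanh(|\log(\hat f/f)|/2)$. The two-point argument therefore applies.

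The term $\sqrt{p/n}$ follows from the standard hypercube argument, without contamination. Use \eqref{eq:fejer} with $\lam=p+1$. For $0\le l\le\lam/2$, let $F_l(\om)$ be the sum of $F(\om-\theta)$ over the distinct points $\theta=\pm2\pi l/\lam$ of the circle. For a binary vector $\bm\sigma$, put
\[
f_{\bm\sigma}=1+a\sum_l\sigma_lF_l,\qquad a=c\sqrt{\lam/n}.
\]
A stationary Gaussian sample with this spectrum is a marginal of the circulant Gaussian vector of length $N=2n+1$ with covariance operator $f_{\bm\sigma}$. Changing $\sigma_l$ thus gives a relative entropy of at most a constant times
\[
a^2\sum_{j=0}^{N-1}F_l(2\pi j/N)^2\le2a^2N/\lam\le6c^2 .
\]
For small $c$, the corresponding total variation distance is at most $0.2$.

On the arc of radius $1/\lam$ around $2\pi l/\lam$, we have $f_{\bm\sigma}\ge1+0.9a$ if $\sigma_l=1$, and $f_{\bm\sigma}\le1+0.1a$ otherwise. Set $\hat\sigma_l=1$ if $\hat f>1+a/2$ on at least half of this arc, and $\hat\sigma_l=0$ otherwise. Each wrong $\hat\sigma_l$ contributes at least a constant times $a/\lam$ to $D(\hat f,f_{\bm\sigma})$. Under the uniform prior, each is wrong with probability at least $0.4$. Hence at least a fifth of them are wrong with probability at least $1/4$, in which case $D\gtrsim a$. \qed

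\subsection{Minimax bias}

For the first part of Theorem \ref{thm:bias}, fix $0<\epsilon<1$. Since $\Psi$ is outer, Beurling's theorem gives a polynomial $A$ with $\int|A\Psi-1|^2\le\epsilon^2$. By symmetry, its coefficients may be taken real. Let $e_t$ be the process obtained by applying the filter $A\Psi-1$ to $u_t$. For large $n$, the model \eqref{eq:model} holds with this $A$, with $B=1$, with an intercept, and with $\log\ve_t=u_t+e_t$.

The ergodic theorem gives $\limsup_n|\be|/\sqrt n\le\epsilon$ a.s. In addition,
\[
D(|A|^{-2},f)=\int\frac{\big||A\Psi|^2-1\big|}{|A\Psi|^2+1}\le2\int|A\Psi-1|\le2\epsilon .
\]
The failure probabilities in Theorem \ref{thm:upper} are summable when $p=\lfloor\sqrt n\rfloor$. By the Borel--Cantelli lemma and the triangle inequality, $\limsup_nD(\hat f,f)\le C\{\kappa(\del)+\epsilon\}$ a.s. The estimator does not depend on $\epsilon$, so we may let $\epsilon\to0$.

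We turn to the second part. By the Wold decomposition, every purely nondeterministic Gaussian process has the form just considered, with standard normal $u_t$. If $g$ is regular and $\rho$ is bounded, then $\rho(r)\le C_g|r-1|/(r+1)$. Thus $D_g\le C_gD$, and the upper bound follows from the first part.

Conversely, \eqref{eq:twopoint} holds for every $n$ with the same two processes. One of them is therefore the unfavorable choice for infinitely many $n$. With $k=\lfloor\del^{-1/2}\rfloor$, we conclude that
\[
b_g(\del)\ge\frac{c\del}2\,\rho(e^\tau)\left(1+\frac{\log k}\tau\right)\qquad\text{for every }\tau\ge1 .
\]
A fixed $\tau$ with $\rho(e^\tau)>0$ gives $b_g(\del)\ge c_g\del\log(1/\del)$. If $\rho$ is unbounded, letting $\tau\to\infty$ gives $b_g(\del)=\infty$. \qed

\end{document}
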